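# FRACTIONAL STOCHASTIC APPROXIMATION AND THE DIMENSION-FREE MINIMAX REGRET FOR $L_p$ LOSS FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Design points are to be chosen so that the responses stay near a target in $L_p$ loss. We study this problem in a Hilbert space, with no probability model for the disturbances. The unknown regression map differs from the gradient of a smooth 1-strongly convex function by a $\lambda$-Lipschitz map. The disturbances are bounded if $p>1$, and regret is measured against the best fixed level in a bounded set. For $0<\lambda<1$ and nonrandomized designs in infinite dimension, the minimax regret has exact order $n^{1/2+(\arcsin\lambda)/\pi}$ if $p=1$ and $n^{2(\arcsin\lambda)/\pi}$ if $p>1$. These orders are attained by a Robbins–Monro scheme of fractional order, and up to logarithmic factors when only an upper bound on $\lambda$ is known. We also find the dimension-free minimax regret of online linear optimization against all $\lambda$-contractions.

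*AMS subject classifications.* Primary 62L20, 62L05; secondary 62C20, 93C40.

*Key words and phrases.* Stochastic approximation, sequential design, $L_p$ loss, individual sequences, fractional difference, minimax regret.

**1. Introduction.** Let responses be generated by

$$y_t=M(x_t)+\varepsilon_t,\qquad t=1,2,\ldots,\tag{1.1}$$

where $M$ is unknown and the level $x_t$ is chosen as a function of $y_1,\ldots,y_{t-1}$. For real responses and i.i.d. centered disturbances, Robbins and Monro (1951) showed how to drive $x_t$ to the root of $M$. Lai and Robbins (1979) showed that this can be done at a cumulative quadratic cost of order $\log n$. For a recent account of the stochastic theory, see Yu, Banerjee and Ritov (2025).

Ying (1990) took the size of the responses, rather than the root, as the object of interest. To minimize $E|y_t|^p$, $p\ge1$, he proposed

$$x_{t+1}=x_t-a_tz_t,\qquad z_t=|y_t|^{p-2}y_t.\tag{1.2}$$

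He proved that, with suitable gains, (1.2) attains the information bound for adaptive designs when the law of the disturbances is unknown. His Remark 3 asks for $L_p$ analogues of, among others, the multivariate and Hilbert space procedures of Wei (1987) and Walk (1977).

Unlike root finding, the problem of making $\sum\|y_t\|^p$ small keeps its meaning when the disturbances have no law at all. They may drift or cycle, and we can still compare the total loss with that of the best fixed level. The difference is called the regret. If $M$ is known, this is online convex optimization. The optimal regret is then of order $\sqrt n$ for Lipschitz losses and $\log n$ for strongly convex losses [Zinkevich (2003), Hazan, Agarwal and Kale (2007), Abernethy, Bartlett, Rakhlin and Tewari (2008)]. In Ying's model, ignorance of $M$ costs nothing asymptotically. We ask what it costs here.

The answer depends on how far $M$ is from being a gradient. Suppose that $M=\nabla f+N$, where $f$ is smooth and 1-strongly convex and $N$ is $\lambda$-Lipschitz with $\lambda<1$. After a change of scale, every strongly monotone Lipschitz map has this form. Assume the boundedness conditions of Section 2. If $\lambda=0$, the orders $\sqrt n$ for $p=1$ and $\log n$ for $p>1$ remain attainable. If $\lambda>0$ and the dimension is at least $2n$, the minimax regret of nonrandomized designs has exact order

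$$n^{1/2+(\arcsin\lambda)/\pi}\quad(p=1),\qquad\qquad n^{2(\arcsin\lambda)/\pi}\quad(p>1).\tag{1.3}$$

Thus the uncertainty about $M$ enters the exponent, and it does so continuously. The upper bounds hold in every dimension with the same constants.

The classical recursion can have linear regret, even in the plane (Remark 1). Informally, (1.2) sums the $z_t$ and so delays a slow oscillation by a quarter of a period. The map $M$ may add a rotation through the angle $\arcsin\lambda$, and the correction then amplifies the disturbance. We replace the sum by a fractional sum whose delay leaves exactly enough room for this rotation. Securing a phase margin by a fractional integrator is an idea of Bode (1945) for linear time-invariant loops. We show that the same margin protects against all the nonlinear maps above, and that no nonrandomized design, however adaptive, has a better dimension-free order.

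Two lines of work are closest to ours. Hazan, Kakade and Singh (2020) and Simchowitz (2020) control unknown linear dynamical systems under arbitrary bounded disturbances. They identify the system with random inputs, and their bounds grow with the dimension.

The second line concerns regret against a family of transformations of the learner's actions [Gordon, Greenwald and Marks (2008)]. Ahunbay (2024) and Cai, Daskalakis, Luo, Wei and Zheng (2025) showed that gradient descent has regret $O(\sqrt n)$ against gradient fields and proximal maps; this is the mechanism behind our case $\lambda=0$. For linear transformations there are bounds polynomial in the dimension [Daskalakis, Farina, Fishelson, Pipis and Schneider (2025)]. For arbitrary transformations, the dimension-free methods of Dagan, Daskalakis, Fishelson and Golowich (2024) and Peng and Rubinstein (2024) need a number of steps exponential in the inverse accuracy. Theorem 4 gives the exact dimension-free order for contractions.

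Section 2 constructs the designs and bounds their regret. Section 3 proves the matching lower bounds.

**2. $L_p$ regret and fractional stochastic approximations.** Let the variables in (1.1) take values in a real separable Hilbert space $H$. Fix $p\ge1$, $L\ge1$ and $0\le\lambda<1$. Our assumptions are these.

(2.1a) $M=\nabla f+N$, where $f(x)-\|x\|^2/2$ is convex, $\nabla f$ is $L$-Lipschitz and $N$ is $\lambda$-Lipschitz.

(2.1b) $M(0)=0$.

(2.1c) If $p>1$, then $\|\varepsilon_t\|\le1$ for all $t$.

Condition (2.1b) absorbs a constant into the disturbances. These are otherwise arbitrary and may depend on the present and past levels. By (2.1a), $M$ is $(L+1)$-Lipschitz and

$$\langle M(x)-M(x'),x-x'\rangle\ge(1-\lambda)\|x-x'\|^2.\tag{2.2}$$

Hence $M$ is a bijection, by the contraction principle. Conversely, suppose that $M$ is $\mu$-strongly monotone and $\mu'$-Lipschitz. Expanding a square shows that $x\mapsto M(\mu x/\mu'^2)$ satisfies (2.1a) with $f(x)=\|x\|^2/2$ and $\lambda^2=1-(\mu/\mu')^2$.

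The regret is

$$R_n=\sum_{t=1}^n\|y_t\|^p-\inf_{\|M(\theta)\|\le1}\sum_{t=1}^n\|M(\theta)+\varepsilon_t\|^p.\tag{2.3}$$

If all $\|\varepsilon_t\|\le1$, the restriction on $\theta$ has no effect, since projecting $M(\theta)$ on the unit ball increases no term. Put

$$\alpha=\alpha(\lambda)=\frac2\pi\arccos\lambda,\qquad q=\begin{cases}1/2,&p=1,\\1,&p>1,\end{cases}\qquad \rho_n(\lambda)=\sum_{t=1}^nt^{-q\alpha}.\tag{2.4}$$

Then $\rho_n(\lambda)$ has the order (1.3), except that it has order $\log n$ when $p>1$ and $\lambda=0$.

Write $J(y)=\|y\|^{p-2}y$, with $J(0)=0$, and $z_t=J(y_t)$. We group the observations into *rounds*. If $p\le2$, a round is one observation. If $p>2$, it consists of consecutive observations at one level, and it ends as soon as the sum of their values $\|y_t\|^{p-2}$ reaches 1. The sum of the $z_t$ over a round is denoted by $Z$.

For $0<\beta\le1$ define weights $w_k$ by

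$$\sum_{k\ge1}w_k\zeta^k=1-(1-\zeta)^\beta.\tag{2.5}$$

They are nonnegative and sum to 1. These are the Grünwald–Letnikov weights [cf. Lubich (1986)]. Let $\Lambda<1$ be a known upper bound for $\lambda$ and put $r=1/(1-\Lambda)$. Let $\Pi$ be the projection on the ball $K=\{\|x\|\le r\}$.

A *run* of order $\beta$, gain $a>0$ and center $v_0\in K$ is defined as follows. Set $v_j=v_0$ for $j<0$. For $j\ge1$, take a round at level $v_{j-1}$, obtain its sum $Z_j$, and put

$$v_j=\Pi\Big(\sum_{k\ge1}w_kv_{j-k}-aZ_j\Big).\tag{2.6}$$

For $\beta=1$ this is a projected form of (1.2). For $\beta<1$ the step is taken from a long-tailed average of all previous levels.

Let $\chi(\omega)=|1-e^{i\omega}|$. For a finitely supported sequence $s=(s_j)_{j\in\mathbb Z}$ in $H$, write $\hat s(\omega)=\sum s_je^{ij\omega}$, in the complexification of $H$, and define

$$\mathcal E_\beta(s)=\frac1{2\pi}\int_{-\pi}^{\pi}\chi(\omega)^\beta\|\hat s(\omega)\|^2\,d\omega.$$

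The *energy* of a run after $\tau$ steps is the observable quantity $\mathcal E_\beta(\bar s^\tau)$, where $\bar s^\tau_j=(v_j-v_0)I_{\{1\le j\le\tau\}}$.

Both of our designs work in epochs $\ell=1,2,\ldots$, where epoch $\ell$ has $m=2^\ell$ rounds. All runs in an epoch have the same center. It is 0 in the first epoch. Afterward it is the average of the levels over the rounds of the preceding epoch, as in Hazan and Kale (2014). Let $A,A'\ge1$ be constants.

*Design I* ($\lambda$ known). Take $\Lambda=\lambda$. Each epoch is one run of order $\alpha$ and gain $Am^{-q\alpha}$.

*Design II* (only $\Lambda\in(0,1)$ known). Epoch $\ell$ consists of successive runs $k=0,1,\ldots,\ell$ with orders and gains

$$\beta_k=1-\frac k\ell\,\{1-\alpha(\Lambda)\},\qquad a_k=A\ell^2m^{-q\beta_k}.\tag{2.7}$$

Run $k<\ell$ gives way to run $k+1$ as soon as its energy reaches $A'\ell a_k^2m$. The epoch ends after $m$ rounds in all, whichever run is in progress.

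THEOREM 1. *There are constants $A$ and $C$, depending only on $p$, $L$ and $\lambda$, such that under* (2.1a)–(2.1c) *Design I satisfies*

$$R_n\le C\rho_n(\lambda)\qquad\text{for all }n\ge1.\tag{2.8}$$

The second design finds the appropriate order by itself. It also comes within logarithmic factors of the classical cost when the disturbances are of the classical kind.

THEOREM 2. *Let $0<\Lambda<1$. There are constants $A$, $A'$ and $C$, depending only on $p$, $L$ and $\Lambda$, such that for every $\lambda\le\Lambda$, under* (2.1a)–(2.1c), *Design II satisfies*

$$R_n\le C(\log n)^3\rho_n(\lambda)\qquad\text{for all }n\ge2.\tag{2.9}$$

*Suppose in addition that $p=2$ and that the disturbances are random, with $E(\varepsilon_t\mid y_1,\ldots,y_{t-1})=-M(\theta)$ for a fixed $\theta$. Then*

$$E\sum_{t=1}^n\|x_t-\theta\|^2\le C(\log n)^4.\tag{2.10}$$

REMARK 1. Let $p=2$, $H=\mathbb C$ and $M(x)=(1+i\lambda)x$ with $\lambda>0$. Use (1.2) with $x_1=0$ and $a_t=c/t$, for any $c>0$. Choose the disturbances so that $y_t=\sigma t^{i\nu}$, where $\nu=-c(1+\lambda^2)/\lambda$. Summing gives $x_t=\theta-cy_t/(i\nu)+O(1/t)$ for a constant $\theta$, and (2.1c) holds if $\sigma>0$ is small. Moreover

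$$|M(\theta)+\varepsilon_t|^2\to\sigma^2\Big|1+\frac{c(1+i\lambda)}{i\nu}\Big|^2=\frac{\sigma^2}{1+\lambda^2},$$

while $|y_t|^2=\sigma^2$. So the Robbins–Monro procedure has regret of order $n$.

The proofs rest on two lemmas. The first contains the main idea. It combines a convexity argument of Zames and Falb (1968) with the contraction property of Dirichlet forms [Beurling and Deny (1958)]. Put

$$\lambda_\beta=\cos(\beta\pi/2),\qquad (Ds)_j=s_j-\sum_{k\ge1}w_ks_{j-k},$$

and note that $\lambda_\alpha=\lambda$.

LEMMA 1. *Let $U$ satisfy* (2.1a) *and $U(\theta)=0$. For $0<\beta\le1$ and every finitely supported $s$,*

$$\sum_j\langle(Ds)_j,U(\theta+s_j)\rangle\ge(\lambda_\beta-\lambda)\,\mathcal E_\beta(s)+\frac{1-\lambda_\beta}{2\pi}\sum_j\|s_j-s_{j-1}\|^2.\tag{2.11}$$

PROOF. We can write $U(\theta+x)=x+\nabla h(x)+\tilde N(x)$. Here $h$ is convex, $\tilde N$ is $\lambda$-Lipschitz, and $h$, $\nabla h$ and $\tilde N$ vanish at 0. We treat the three terms in turn.

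The transform of $Ds$ is $(1-e^{i\omega})^\beta\hat s(\omega)$. For $0\le\omega\le\pi$, concavity of the cosine on $[0,\pi/2]$ gives

$$\operatorname{Re}(1-e^{i\omega})^\beta=\chi^\beta\cos\frac{\beta(\pi-\omega)}2\ge\chi^\beta\Big\{\lambda_\beta+(1-\lambda_\beta)\frac\omega\pi\Big\}\ge\lambda_\beta\chi^\beta+\frac{1-\lambda_\beta}{2\pi}\chi^2.$$

The last step uses $\chi\le\omega$ and $\chi\le2$. The two extreme members are even in $\omega$, so Parseval's identity yields

$$\sum_j\langle(Ds)_j,s_j\rangle\ge\lambda_\beta\mathcal E_\beta(s)+\frac{1-\lambda_\beta}{2\pi}\sum_j\|s_j-s_{j-1}\|^2.\tag{2.12}$$

Next, $(Ds)_j=\sum_kw_k(s_j-s_{j-k})$. By convexity of $h$,

$$\sum_j\langle(Ds)_j,\nabla h(s_j)\rangle\ge\sum_kw_k\sum_j\{h(s_j)-h(s_{j-k})\}=0.\tag{2.13}$$

Finally, let $w'_l$ be the weights (2.5) of order $\beta/2$. Then

$$\chi^\beta=2^{\beta/2}(1-\cos\omega)^{\beta/2}=2^{\beta/2}\sum_{l\ge1}w'_l(1-\cos^l\omega).$$

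Each $\cos^l\omega$ is a convex combination of the functions $\cos k\omega$, $k\ge0$. Therefore $\chi^\beta=\sum_{k\ge1}c_k|1-e^{ik\omega}|^2$ with $c_k\ge0$, and

$$\mathcal E_\beta(s)=\sum_{k\ge1}c_k\sum_j\|s_j-s_{j-k}\|^2.$$

It follows that the sequence $\tilde N(s)=(\tilde N(s_j))_j$ satisfies $\mathcal E_\beta(\tilde N(s))\le\lambda^2\mathcal E_\beta(s)$. By Parseval's identity and the Cauchy–Schwarz inequality,

$$\Big|\sum_j\langle(Ds)_j,\tilde N(s_j)\rangle\Big|\le\mathcal E_\beta(s)^{1/2}\,\mathcal E_\beta(\tilde N(s))^{1/2}\le\lambda\,\mathcal E_\beta(s).\tag{2.14}$$

Combining (2.12)–(2.14) proves (2.11). □

Call $U$ *admissible*, with constant $\lambda\le\Lambda$ and root $\theta$, if it satisfies (2.1a), $U(\theta)=0$, $\|\theta\|\le r$ and

$$\langle x-\Pi x,U(\Pi x)\rangle\ge0\qquad\text{for all }x\in H.\tag{2.15}$$

In the rest of this section, $C$ denotes constants that depend only on $p$, $L$ and $\Lambda$. They do not depend on $A$ or $A'$ until these have been fixed.

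The sums $Z$ satisfy $\|Z\|\le C$, even over an unfinished round. This is clear for $p=1$. For $p>1$ we have $\|y_t\|\le B=(L+1)r+1$. Hence $\|Z\|\le B^{p-1}$ if $p\le2$, and $\|Z\|\le B(1+B^{p-2})$ if $p>2$.

LEMMA 2. *Let $K$ be any nonempty closed convex subset of $\{\|x\|\le r\}$, with projection $\Pi$, and let $U$ be admissible. Consider $\tau\le m$ steps of* (2.6), *with $\lambda_\beta\le\Lambda$ and arbitrary vectors $Z_j$ such that $\|Z_j\|\le C$. Put*

$$Q=\sum_{j=1}^\tau\|v_{j-1}-\theta\|^2,\qquad s_j=(v_j-\theta)I_{\{-m<j\le\tau\}}.$$

*Then*

$$\sum_{j=1}^\tau\langle Z_j,U(v_{j-1})\rangle\le\frac C{am^\beta}\big(m\|v_0-\theta\|^2+Q+1\big)+Cam-\frac{\lambda_\beta-\lambda}a\,\mathcal E_\beta(s).\tag{2.16}$$

PROOF. Let $b_j=\sum_{k\ge j}w_k$. Since $\sum_{j\ge1}b_j\zeta^{j-1}=(1-\zeta)^{\beta-1}$,

$$b_j=\prod_{l=1}^{j-1}\Big(1-\frac\beta l\Big)\le j^{-\beta},\qquad\sum_{j=1}^mb_j=\prod_{l=1}^{m-1}\Big(1+\frac{1-\beta}l\Big)\le em^{1-\beta}.\tag{2.17}$$

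For $-m<j\le\tau$ we have

$$(Ds)_j=(Dv)_j+b_{j+m}(v_0-\theta).$$

If $j\le0$, then $(Dv)_j=0$. If $1\le j\le\tau$, then (2.6) and (2.15) give

$$\langle(Dv)_j,U(v_j)\rangle\le-a\langle Z_j,U(v_j)\rangle.$$

For $j$ outside $(-m,\tau]$ we have $U(\theta+s_j)=0$. By (2.17), the left side of (2.11) is therefore at most

$$-a\sum_{j=1}^\tau\langle Z_j,U(v_j)\rangle+Cm^{1-\beta}\|v_0-\theta\|^2+Cm^{-\beta}\|v_0-\theta\|\sum_{j=1}^\tau\|v_j-\theta\|.$$

Since $\|v_\tau-\theta\|\le2r$, the last two terms together are at most $Cm^{-\beta}(m\|v_0-\theta\|^2+Q+1)$. Also,

$$a\langle Z_j,U(v_{j-1})-U(v_j)\rangle\le Ca\|v_j-v_{j-1}\|\le\frac{1-\Lambda}{2\pi}\|s_j-s_{j-1}\|^2+Ca^2.$$

Sum this over $1\le j\le\tau$, apply (2.11) and divide by $a$. □

PROOF OF THEOREM 1. Fix $\theta$ with $\|M(\theta)\|\le1$ and put $U=M-M(\theta)$. By (2.1b) and (2.2), $\|\theta\|\le r$, and $\langle x,U(x)\rangle\ge(1-\lambda)r^2-r\ge0$ when $\|x\|=r$. So $U$ is admissible. Note that $M(\theta)+\varepsilon_t=y_t-U(x_t)$.

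We claim that a completed round at level $x$ satisfies

$$\sum_{t\text{ in the round}}\big(\|y_t\|^p-\|y_t-U(x)\|^p\big)\le p\big\{\langle Z,U(x)\rangle-\eta\|x-\theta\|^2\big\},\tag{2.18}$$

where $\eta=(p-1)B^{p-2}(1-\Lambda)^2/2$ if $p\le2$, and $\eta=(1-\Lambda)^2/2$ if $p>2$.

For $p=1$ we have $\eta=0$, and (2.18) is convexity. For $p>1$ we use $\|U(x)\|\ge(1-\Lambda)\|x-\theta\|$. If $1<p\le2$, the claim follows because $\|\cdot\|^p$ is strongly convex with modulus $p(p-1)B^{p-2}$ on the ball of radius $B$. If $p>2$, convexity of $u\mapsto u^{p/2}$ gives

$$\|y-U\|^p\ge\|y\|^p+\frac p2\|y\|^{p-2}\big(\|U\|^2-2\langle y,U\rangle\big),$$

and the values $\|y_t\|^{p-2}$ in the round sum to at least 1.

An unfinished round contributes at most $p\langle Z,U(x)\rangle\le C$. It therefore suffices to bound

$$S_n(U)=\sum\big\{\langle Z,U(x)\rangle-\eta\|x-\theta\|^2\big\},$$

where the sum is over the rounds completed by time $n$.

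An epoch that has begun by time $n$ has $2^\ell-1\le n$. Comparison with the terms $2^{\ell-1}\le t<2^\ell$ in (2.4) shows that, summing over these epochs,

$$\sum_\ell2^{\ell(1-q\alpha)}\le2\rho_n(\lambda).\tag{2.19}$$

Apply Lemma 2 to each epoch. The last term of (2.16) vanishes because $\beta=\alpha$. If $p=1$, then $a=Am^{-\alpha/2}$ and the expression in parentheses in (2.16) is at most $Cm$. With $A=1$, the epoch contributes at most $Cm^{1-\alpha/2}$, and (2.8) follows from (2.19).

Let $p>1$. Let $Q_\ell$ be the sum of $\|x-\theta\|^2$ over the completed rounds of epoch $\ell$, and put $Q_0=r^2$. By convexity, the center of epoch $\ell$ satisfies $m\|v_0-\theta\|^2\le2Q_{\ell-1}$. Hence the epoch contributes at most

$$\Big\{\frac CA(Q_{\ell-1}+Q_\ell+1)-\eta Q_\ell\Big\}+CAm^{1-\alpha}.\tag{2.20}$$

Fix $A\ge2C/\eta$. The terms in braces then sum to at most a constant times the number of epochs. Now (2.19) completes the proof. □

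PROOF OF THEOREM 2. We show that every admissible $U$ with constant $\lambda$ satisfies

$$S_n(U)\le C(\log n)^3\rho_n(\lambda).\tag{2.21}$$

The argument uses only $\|Z\|\le C$, so $U$ need not be related to the map that generated the data. By (2.18), inequality (2.21) implies (2.9).

Fix an epoch $\ell$. Put $G_k=a_km$, and let $E_k$ be the energy of run $k$ after its last completed round, divided by $a_k$. By (2.7), the ratio $G_{k+1}/G_k$ is a constant in $(1,2]$ that does not depend on $\ell$. Also $\lambda_{\beta_{k+1}}-\lambda_{\beta_k}\ge c_*/\ell$, where $c_*>0$ depends only on $\Lambda$.

We first bound the overshoot of the energy:

$$E_k\le CA'\ell G_k\qquad\text{for }k<\ell.\tag{2.22}$$

Write $\beta=\beta_k$, let $\Theta=A'\ell a_k^2m$ be the threshold, and let $\tau$ be the length of the run. For $j<\tau$ we have $\mathcal E_\beta(\bar s^j)<\Theta$. The sequence $\bar s^j$ ends with a jump from $v_j-v_0$ to 0, and $\chi^\beta\ge\chi^2/4$. Hence $\|v_j-v_0\|^2\le4\Theta$ for $j<\tau$. By (2.6),

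$$\|v_\tau-v_0\|\le2\sqrt\Theta+Ca_k\le C\sqrt\Theta.$$

Since $\mathcal E_\beta^{1/2}$ is a norm and $\chi^\beta\le2$, we get $\mathcal E_\beta(\bar s^\tau)^{1/2}\le\sqrt\Theta+\sqrt2\,\|v_\tau-v_0\|$. This proves (2.22).

Next we compare the energy with the quantity $\mathcal E_\beta(s)$ in Lemma 2. The sequence $s-\bar s^\tau$ equals $v_0-\theta$ on an interval of length at most $2m$ and vanishes elsewhere. Splitting the following integral at $1/m$ gives

$$\mathcal E^0:=\mathcal E_\beta(s-\bar s^\tau)\le\frac{\|v_0-\theta\|^2}\pi\int_0^\pi\omega^\beta\min(2m,\pi/\omega)^2\,d\omega\le C\ell m^{1-\beta}\|v_0-\theta\|^2.$$

Moreover $\frac12a_kE_k-\mathcal E^0\le\mathcal E_\beta(s)\le2a_kE_k+2\mathcal E^0$. Let $Q^{(k)}$ be the value of $Q$ for run $k$. By Lemma 2, the sum of $\langle Z,U(x)\rangle$ over this run is at most

$$\frac C{a_km^{\beta_k}}\big(\ell m\|v_0-\theta\|^2+Q^{(k)}+1\big)+CG_k+X_k,\tag{2.23}$$

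where

$$X_k=\begin{cases}2E_k,&\lambda_{\beta_k}<\lambda,\\-\tfrac12(\lambda_{\beta_k}-\lambda)E_k,&\lambda_{\beta_k}\ge\lambda.\end{cases}$$

If $p=1$, the first term of (2.23) is at most $CG_k$, and we take $A=1$. If $p>1$, then $a_km^{\beta_k}=A\ell^2$ and there are at most $2\ell$ runs. The first terms then sum to at most $(C/A)(Q_{\ell-1}+Q_\ell+1)$, and we fix $A$ so that they are absorbed as in (2.20). In both cases it remains to bound $\sum_k(C_*G_k+X_k)$, where the sum is over the runs with at least one completed round and $C_*$ does not depend on $A'$.

Let $k_*$ be the least $k$ with $\lambda_{\beta_k}\ge\lambda$, and fix $A'\ge4C_*/c_*$. If a run $k>k_*$ is followed by another, then $E_k\ge A'\ell G_k$, so

$$X_k\le-\tfrac12c_*A'G_k\le-C_*G_{k+1}.$$

This cancels every term $C_*G_k$ with $k\ge k_*+2$. Since $X_k\le0$ for all $k\ge k_*$, (2.22) gives

$$\sum_k(C_*G_k+X_k)\le C\ell\sum_{k\le k_*+1}G_k\le C\ell G_{k_*}\le C\ell^3m^{1-q\alpha}.$$

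The last step uses $\beta_{k_*}\ge\alpha-1/\ell$ and $m^{1/\ell}=2$. Summing over epochs by (2.19) proves (2.21).

For (2.10), apply (2.21) to $U(x)=x-\theta$, which is admissible with constant 0. On every sample path,

$$\sum_{t=1}^n\big\{\langle y_t,x_t-\theta\rangle-\eta\|x_t-\theta\|^2\big\}\le C(\log n)^4.$$

By the assumption on the disturbances and (2.2), $E\langle y_t,x_t-\theta\rangle\ge(1-\Lambda)E\|x_t-\theta\|^2$. Since $\eta\le(1-\Lambda)/2$, (2.10) follows. □

**3. Minimax efficiency.** Design I makes no attempt to estimate $M$ or to forecast the disturbances. We now show that in high dimension such attempts cannot improve the order of its worst-case regret.

THEOREM 3. *Let $p\ge1$ and $0\le\lambda<1$. There is a constant $c>0$, depending only on $p$ and $\lambda$, with the following properties.*

(i) *Let $2\le d=\dim H\le\infty$. For every nonrandomized design and every $n$, there are a map $M$ and a fixed sequence $\varepsilon_1,\ldots,\varepsilon_n$, satisfying* (2.1a)–(2.1c) *with $f(x)=\|x\|^2/2$, such that*

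$$R_n\ge c\,\min(n,d)^{1-q\alpha}.\tag{3.1}$$

(ii) *If $d=\infty$, the same bound holds for the expected regret of every randomized design, provided that $\varepsilon_t$ is allowed to be a fixed function of $x_t$.*

*Consequently, for $0<\lambda<1$ and $d\ge2n$, the minimax regret of nonrandomized designs under* (2.1a)–(2.1c) *has the exact order* (1.3).

REMARK 2. Two questions are left open. Theorem 3 does not determine the order in $n$ when $d$ is fixed. It also does not cover randomized designs facing disturbances that cannot depend on the current level.

The idea of the proof is to present responses with long memory, so that a fixed shift of level is profitable in hindsight. Such responses are predictable, but we choose $M$ so that the prediction is useless. Near the origin, $M$ turns every direction the design has seen into one orthogonal to the vector it is trying to predict. The construction adapts the analysis of the angle between past and future in Helson and Szegő (1960). Let $\delta_1,\ldots,\delta_m$ be the standard basis of $\mathbb R^m$.

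LEMMA 3. *For every $m$ there are unit vectors $\gamma_t\in\operatorname{span}(\delta_1,\ldots,\delta_t)$, $1\le t\le m$, and an $m\times m$ matrix $T$ such that*

$$\|T-I\|\le\lambda,\qquad\langle\gamma_t,T\delta_s\rangle=0\quad(s<t),\qquad\Big\|\sum_{t=1}^m\gamma_t\Big\|\ge c\,m^{1-\alpha/2},\tag{3.2}$$

*where $c>0$ depends only on $\lambda$.*

PROOF. Let $\kappa=1-\alpha\in[0,1)$, so that $\sin(\kappa\pi/2)=\lambda$. Write

$$F(\omega)=(1-e^{i\omega})^{-\kappa}=\chi(\omega)^{-\kappa}e^{i\psi(\omega)},\qquad|\psi|\le\kappa\pi/2.$$

The function $F$ is integrable, and

$$\int_{-\pi}^\pi F(\omega)e^{ik\omega}\,d\omega=0\qquad\text{for }k\ge1.\tag{3.3}$$

Indeed, (3.3) holds for $(1-ue^{i\omega})^{-\kappa}$ when $0<u<1$, by its power series. We may let $u\uparrow1$ by dominated convergence, since $|1-ue^{i\omega}|\ge\chi/2$.

Let $w$ be the probability density on $(-\pi,\pi)$ proportional to $\chi^{-\kappa}/\cos\psi$. Regard the complex space $L^2(w)$ as a real Hilbert space, with inner product $\operatorname{Re}\int g\bar h\,w$. Put $\gamma_t(\omega)=e^{-it\omega}$; these are linearly independent unit vectors. Let $T_0$ be multiplication by $e^{i\psi}\cos\psi$.

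Since $|e^{i\psi}\cos\psi-1|=|\sin\psi|\le\lambda$, we have $\|T_0-I\|\le\lambda$. Since $we^{i\psi}\cos\psi$ is a constant multiple of $F$, (3.3) gives $\langle\gamma_t,T_0\gamma_s\rangle=0$ for $s<t$. On $|\omega|\le1/m$ we have $|\sum_t\gamma_t(\omega)|\ge2m/\pi$ and $w\ge cm^\kappa$. Hence $\|\sum_t\gamma_t\|^2\ge cm^{1+\kappa}=cm^{2-\alpha}$.

Let $T$ be the compression of $T_0$ to the real span of $\gamma_1,\ldots,\gamma_m$. Identify this span with $\mathbb R^m$ by the Gram–Schmidt process. Then $\operatorname{span}(\gamma_1,\ldots,\gamma_t)=\operatorname{span}(\delta_1,\ldots,\delta_t)$ for each $t$, and (3.2) follows. □

PROOF OF THEOREM 3. Let $m=\min(n,\lfloor d/2\rfloor)$ and $\sigma=(1-\lambda^2)/2$. Given orthonormal vectors $e_1,\ldots,e_m$ in $H$, let $W:\mathbb R^m\to H$ be the isometry with $W\delta_t=e_t$. Put $g_t=W\gamma_t$ and $G=\sum_{t\le m}g_t$. Note that $g_t$ depends only on $e_1,\ldots,e_t$.

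Write $\bar x$ for the projection of $x$ on the ball of radius $1/2$, and define

$$N(x)=W(T-I)W^*\bar x,\qquad M(x)=x+N(x),\qquad\varepsilon_t=\sigma g_t-N(x_t)\quad(t\le m).\tag{3.4}$$

Then (2.1a)–(2.1c) hold, and the responses are $y_t=x_t+\sigma g_t$.

We first prove a one-step inequality, with constants depending only on $p$ and $\lambda$. If $x\perp e_t,\ldots,e_m$ and $\|u\|\le1$, then

$$\|x+\sigma g_t\|^p-\|\sigma g_t-N(x)+u\|^p\ge-p\sigma^{p-1}\langle g_t,u\rangle-C\|u\|^2.\tag{3.5}$$

Write $y=x+\sigma g_t$ and $\varepsilon=\sigma g_t-N(x)$. The vector $W^*\bar x$ lies in $\operatorname{span}(\delta_1,\ldots,\delta_{t-1})$, so (3.2) gives $\langle g_t,N(x)\rangle=-\langle g_t,\bar x\rangle$. Also $\|x-\bar x\|\le\|x\|^2/2$. Therefore

$$\|y\|^2-\|\varepsilon\|^2=\|x\|^2+2\sigma\langle g_t,x-\bar x\rangle-\|N(x)\|^2\ge(1-\sigma-\lambda^2)\|x\|^2=\sigma\|x\|^2.$$

In particular,

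$$\sigma^{3/2}/2\le\max\big(\sqrt\sigma\,\|x\|,\ \sigma-\|x\|\big)\le\|y\|\le1+\|x\|.$$

Since $1-b^{p/2}\ge(1-b)/2$ for $0\le b\le1$, we obtain

$$\|y\|^p-\|\varepsilon\|^p\ge\tfrac12\sigma\|y\|^{p-2}\|x\|^2\ge c\|\bar x\|^2.\tag{3.6}$$

The last step uses the lower bound on $\|y\|$ if $p\ge2$ and the upper bound if $p<2$.

The map $J$ is bounded on $\{\|v\|\le2\}$ and has a bounded derivative on $\{\|v-\sigma g_t\|\le\sigma/2\}$. Thus $\|J(v)-J(\sigma g_t)\|\le C\|v-\sigma g_t\|$ for $\|v\|\le2$. By convexity,

$$\|\varepsilon\|^p-\|\varepsilon+u\|^p\ge-p\langle J(\varepsilon+u),u\rangle\ge-p\sigma^{p-1}\langle g_t,u\rangle-C\|u\|(\|\bar x\|+\|u\|).\tag{3.7}$$

Adding (3.6) and (3.7) and minimizing over $\|\bar x\|$ proves (3.5).

For (i), we choose the $e_t$ successively, in the manner of Nemirovsky and Yudin (1983). Once $e_1,\ldots,e_{t-1}$ are chosen, the responses $y_s=x_s+\sigma g_s$, $s<t$, determine $x_t$. Take a unit vector $e_t$ orthogonal to $e_1,\ldots,e_{t-1}$ and $x_1,\ldots,x_t$. This is possible because $2t-1<d$.

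After $m$ steps, (3.4) defines a fixed map and a fixed disturbance sequence. By induction, the design applied to them produces exactly these $x_t$ and $y_t$. Moreover $x_t\perp e_t,\ldots,e_m$.

Let $u=-hG/\|G\|$ with $0<h\le1$, and let $\theta=M^{-1}(u)$. For $m<t\le n$ put $\varepsilon_t=-u$, so that the level $\theta$ has no loss at these times. By (3.5),

$$\sum_{t=1}^n\big(\|y_t\|^p-\|M(\theta)+\varepsilon_t\|^p\big)\ge p\sigma^{p-1}h\|G\|-Cmh^2.\tag{3.8}$$

If $p>1$, take $h$ to be a small constant multiple of $\|G\|/m$, a ratio which is at most 1. Then $R_n\ge c\|G\|^2/m\ge cm^{1-\alpha}$.

If $p=1$, let $b\ge1$. Apply the construction, with $h=1/b$, to the rescaled design

$$(y_1,\ldots,y_{t-1})\mapsto b^{-1}x_t(by_1,\ldots,by_{t-1}).$$

Present the original design with the map $x\mapsto bM(x/b)$ and the disturbances $b\varepsilon_t$. These satisfy (2.1a)–(2.1c), and the level $b\theta$ is allowed in (2.3). Multiplying (3.8) by $b$ gives $R_n\ge\|G\|-Cm/b$. For large $b$ this is at least $\|G\|/2\ge cm^{1-\alpha/2}$. Since $m\ge\min(n,d)/3$, part (i) is proved.

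For (ii) we have $m=n$. Draw $e_1,\ldots,e_m$ at random, without replacement, from $d'>m$ fixed orthonormal vectors, and use (3.4). Let $\Delta_t(x)$ be the left side of (3.5) minus its right side. Let $P_t$ be the orthogonal projection on $\operatorname{span}(e_t,\ldots,e_m)$.

There is a constant $r_0$ such that $\Delta_t(x)\ge0$ for $\|x\|>r_0$, and $\Delta_t$ is $C$-Lipschitz on $\{\|x\|\le r_0\}$. By (3.5), $\Delta_t(x-P_tx)\ge0$. Hence, for every $x$,

$$\Delta_t(x)\ge-C\|P_tx\|\,I_{\{\|x\|\le r_0\}}.$$

The level $x_t$ depends only on $e_1,\ldots,e_{t-1}$ and the randomization of the design. Given these, Bessel's inequality bounds the conditional mean of $\|P_tx_t\|^2$ by $m\|x_t\|^2/(d'-m)$. So (3.8) holds in expectation, with an error that tends to 0 as $d'\to\infty$.

Choose $h$, and $b$ if $p=1$, as before, and then take $d'$ large. Some realization of $e_1,\ldots,e_m$ gives at least the average expected regret, which proves (ii). The final assertion follows from (i) and Theorem 1. □

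The same lemmas settle a question that involves no regression model. A learner chooses $x_t$ in a convex set $K$ and then observes a vector $g_t$ with $\|g_t\|\le1$. Define

$$\Phi_n(\lambda)=\sup_\varphi\sum_{t=1}^n\langle g_t,x_t-\varphi(x_t)\rangle,$$

where the supremum is over all $\lambda$-Lipschitz maps $\varphi:K\to K$. For $\lambda=0$ this is the usual regret of online linear optimization. With no restriction on $\varphi$ it would be the swap regret. In this problem the lower bound holds for randomized learners against a sequence fixed in advance.

THEOREM 4. *Let $0\le\lambda<1$. There are positive constants $c$ and $C$, depending only on $\lambda$, with the following properties.*

(i) *Let $K$ be a nonempty closed convex subset of the unit ball of $H$. Use* (2.6) *with $\beta=\alpha$, $a=n^{-\alpha/2}$, $Z_t=g_t$ and $x_t=v_{t-1}$. Then, for every sequence $g_1,\ldots,g_n$,*

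$$\Phi_n(\lambda)\le Cn^{1/2+(\arcsin\lambda)/\pi}.$$

(ii) *Let $K$ be the unit ball and $\dim H\ge n$. For every randomized learner there is a fixed sequence $g_1,\ldots,g_n$ such that*

$$E\,\Phi_n(\lambda)\ge cn^{1/2+(\arcsin\lambda)/\pi}.$$

PROOF. The exponent equals $1-\alpha/2$. For (i), each $\varphi$ has a fixed point $\theta\in K$. The map $U(x)=x-\varphi(\Pi x)$ satisfies (2.1a) and $U(\theta)=0$. It satisfies (2.15) because $\varphi(\Pi x)\in K$. Lemma 2 with $m=\tau=n$ now gives the bound $Cn^{1-\alpha}/a+Can$, which is of order $n^{1-\alpha/2}$.

For (ii), let $e_t=\xi_te'_t$, where $e'_1,\ldots,e'_n$ are fixed orthonormal vectors and the $\xi_t$ are independent fair signs. Define $W$, $g_t$ and $G$ as above, with $m=n$. The map

$$\varphi(x)=W(I-T)W^*x-(1-\lambda)G/\|G\|$$

is $\lambda$-Lipschitz and sends $K$ into $K$. By (3.2),

$$\sum_{t=1}^n\langle g_t,x_t-\varphi(x_t)\rangle=(1-\lambda)\|G\|+\sum_{t=1}^n\sum_{s=t}^n\langle\gamma_t,T\delta_s\rangle\,\xi_s\,\langle e'_s,x_t\rangle.$$

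The double sum has mean zero, because $x_t$ is independent of $\xi_t,\ldots,\xi_n$. Since $\|G\|\ge cn^{1-\alpha/2}$, some choice of the signs gives (ii). □
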